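# The Fast Gradient Method with Inexact Oracle on Strongly Convex Sets: Intermediate Behavior without Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a $(\delta,L)$-oracle, the standard bound for Nesterov's fast gradient method (FGM) contains a term $k\delta$ and certifies no accuracy better than order $\delta^{2/3}$. Intermediate gradient methods were designed to pass this threshold. We ask what the FGM itself does if it is left running after its bound has turned upward.

On a Euclidean ball of radius $R$, and on every $R$-strongly convex set, we prove that its last iterate has error at most
$$8LR^2/k^2+\omega\big(\sqrt{LR^2\delta/k}+\delta\big),$$
where $\omega$ is subpolynomial in $\min\{k,LR^2/\delta\}$. Up to this factor, the unmodified FGM is minimax optimal and matches the best intermediate method for all oracle accuracies and all targets at once. On an arbitrary bounded set, it eventually reaches accuracy $\delta$ up to a logarithm. Both statements fail for the prox-type variant of the method, although its standard bound is the same.

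## 1 Introduction

Let $Q$ be a closed convex subset of a finite-dimensional Euclidean space and let $f$ be convex on $Q$. Our problem is
$$f^*=\min_{x\in Q}f(x),\tag{1.1}$$
and we suppose that the minimum is attained at a point $x^*$.

### 1.1 Inexact oracle and fast gradient method

**Definition 1** ([3]) A *$(\delta,L)$-oracle* answers each query $y\in Q$ with an affine function $\ell$ such that
$$0\le f(x)-\ell(x)\le \tfrac L2\|x-y\|^2+\delta\quad\text{for all }x\in Q.$$

We study the method of [8], which is Algorithm 3 of [4], with the Euclidean prox-function and the usual coefficients
$$\alpha_k=\frac{k+1}2,\qquad A_k=\sum_{i=0}^k\alpha_i=\frac{(k+1)(k+2)}4,\qquad \tau_k=\frac{\alpha_{k+1}}{A_{k+1}}=\frac2{k+3}.$$

**Algorithm 1** Fast Gradient Method (FGM). Choose $x_0\in Q$. For $k=0,1,\dots$:

1. Query $x_k$ and receive $\ell_k$, with gradient $g_k$.
2. Let $y_k$ minimize $\ell_k(x)+\frac L2\|x-x_k\|^2$ over $Q$.
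3. Let $z_k$ minimize $\Psi_k(x)=\frac L2\|x-x_0\|^2+\sum_{i\le k}\alpha_i\ell_i(x)$ over $Q$, with value $\Psi_k^*$.
4. Set $x_{k+1}=\tau_kz_k+(1-\tau_k)y_k$.

Devolder, Glineur and Nesterov [3] (see also [4, Lemma 1]) proved that
$$A_kf(y_k)\le\Psi_k^*+\delta\sum_{i\le k}A_i,\tag{1.2}$$
and hence
$$f(y_k)-f^*\le\frac{2L\|x_0-x^*\|^2}{(k+1)(k+2)}+\frac{k+3}3\,\delta.\tag{1.3}$$

### 1.2 Existing answers to error accumulation

When $\|x_0-x^*\|$ is of order $R$, the smallest value of (1.3) is of order $\epsilon^*_{FGM}=(LR^2)^{1/3}\delta^{2/3}$. For targets $\epsilon$ below this level, the same authors introduced the Intermediate Gradient Method (IGM) [4]. Its switching policy freezes the coefficients after about $\epsilon/\delta$ steps, and needs $O(LR^2\delta/\epsilon^2)$ iterations when $2\delta\le\epsilon\le\epsilon^*_{FGM}$. Its power policies give one method for each rate $LR^2/k^p+k^{p-1}\delta$, $1\le p\le2$.

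Universal methods also modify the scheme. They adjust the regularization by a line search based on $\epsilon$ [9], or by a rule based on the diameter of $Q$ [6, 11].

For accelerated methods with fixed coefficients, the closest results are those of d'Aspremont [1] and of Cohen, Diakonikolas and Orecchia [2]. On a set of diameter $O(R)$, gradient errors of norm $\Delta$ cost $O(R\Delta)$, uniformly in $k$. However, a $(\delta,L)$-oracle allows $\Delta$ of order $\sqrt{L\delta}$. The resulting level $R\sqrt{L\delta}$ lies above $\epsilon^*_{FGM}$ for small $\delta$.

### 1.3 Does the FGM have to be replaced?

The threshold $\epsilon^*_{FGM}$ comes from an upper bound. We ask whether the method really stops there. The answer depends on the feasible set.

**Definition 2** A compact convex set $Q$ is *$R$-strongly convex* if, for every $z\in Q$ and every outer normal $\nu$ to $Q$ at $z$,
$$\langle\nu,z-x\rangle\ge\frac{\|\nu\|}{2R}\|x-z\|^2\quad\text{for all }x\in Q.$$

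Balls of radius $R$ and their intersections have this property [13]. Such a set has diameter at most $2R$: take a farthest pair $x,z$ and $\nu=z-x$.

Our main result, Theorem 2, is that on these sets the term $k\delta$ in (1.3) can be replaced by
$$k^{o(1)}\Big(\sqrt{LR^2\delta/k}+\delta\Big).$$
Nothing is assumed about the position of $x^*$ or the size of the gradients.

The idea that curvature of $Q$ acts as a regularizer is known. Huang, Lattimore, György and Szepesvári [5] use it for the follow-the-leader algorithm, assuming that the averaged gradients stay away from zero. In our setting the averaged gradient may return to zero many times, and most of the proof is devoted to these returns.

### 1.4 Paper structure

Section 2 treats arbitrary bounded sets. Section 3 shows that a run of the FGM on a strongly convex set can be analyzed as a run of an intermediate method, whose policy we may choose afterwards. This policy is constrained only at iterations where the sum of the gradients is small. Section 4 shows that such iterations form short clusters. In Section 5 we choose the policy and derive the convergence rate. Section 6 contains lower bounds and a comparison with the IGM.

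## 2 Recovery on bounded sets

In the proofs we take $L=1$ and $f^*=0$, and write
$$\varphi_k=f(y_k),\qquad v_k=x_k-y_{k-1}=\tau_{k-1}(z_{k-1}-y_{k-1}),\qquad G_k=x_k-y_k.$$
Definition 1 and strong convexity of the subproblem in step 2 give, for every $u\in Q$,
$$\varphi_k\le\ell_k(u)+\tfrac12\|u-x_k\|^2-\tfrac12\|u-y_k\|^2+\delta,\qquad \ell_k(u)\le f(u).\tag{2.1}$$
Thus the FGM is a gradient method perturbed by the drift $v_k$. We control this drift with the moving reference point of Zamani and Glineur [14].

**Lemma 1** For $u\in Q$, $0\le j<l$ and $T=l-j$,
$$\varphi_l\le f(u)+\frac{\|u-x_{j+1}\|^2}{2T}+\sum_{i=j+2}^l\|v_i\|^2+(1+\ln T)\delta.$$

*Proof.* Put $p_i=1/(l-i+1)$, $u_{j+1}=u$ and $p_{i+1}u_{i+1}=p_iu_i+(p_{i+1}-p_i)y_i$. Then $u_{i+1}-x_{i+1}=\frac{p_i}{p_{i+1}}(u_i-y_i)-v_{i+1}$. Since $p_{i+1}^2/(p_{i+1}-p_i)\le2$, convexity of the squared norm gives
$$p_{i+1}\|u_{i+1}-x_{i+1}\|^2\le p_i\|u_i-y_i\|^2+2\|v_{i+1}\|^2.$$
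Summing (2.1) at the points $u_i$ with weights $p_i$, we obtain
$$\sum_{i=j+1}^lp_i(\varphi_i-f(u_i))\le\frac{\|u-x_{j+1}\|^2}{2T}+\sum_{i=j+2}^l\|v_i\|^2+(1+\ln T)\delta.$$
By convexity, $p_if(u_i)\le f(u)/T+\sum_{j<t<i}(p_{t+1}-p_t)\varphi_t$. As $(l-t)(p_{t+1}-p_t)=p_t$, the left side is at least $\varphi_l-f(u)$. □

**Theorem 1** If $Q$ has diameter at most $D$, then for every integer $1\le T\le(k+1)/2$,
$$f(y_k)-f^*\le\frac{5LD^2}T+(1+\ln T)\delta.$$

*Proof.* Apply Lemma 1 with $u=x^*$, $l=k$ and $j=k-T$. The drifts involved satisfy $\|v_i\|\le4D/(k+1)\le2D/T$. □

In particular, after $O(1+LD^2/\delta)$ iterations the error remains $O(\delta\ln(2+LD^2/\delta))$ forever. This argument only gives the speed of the gradient method. The intermediate speed requires more work.

## 3 An intermediate method inside the FGM

### 3.1 Notation

In Sections 3 to 5, $Q$ is $R$-strongly convex. By translation and scaling we take $x_0=0$, $f^*=0$ and $L=R=1$, which replaces $\delta$ by $\delta/(LR^2)$. The letter $C$ denotes an absolute constant that may change from line to line. Define
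$$S_k=\sum_{i\le k}\alpha_ig_i,\qquad L_k=1+\|z_k+S_k\|,\qquad E_k=A_k\varphi_k-\Psi_k^*.$$
We have $\Psi_k(x)-\Psi_k^*=\frac12\|x-z_k\|^2+\langle z_k+S_k,x-z_k\rangle$, and $-(z_k+S_k)$ is an outer normal at $z_k$. Therefore
$$\frac{L_k}2\|x-z_k\|^2\le\Psi_k(x)-\Psi_k^*\le2L_k\quad(x\in Q),\qquad\|S_k\|\le2L_k.\tag{3.1}$$

Until Section 5.2 we work with iterations in a window $[N,2N]$, where $N\delta\le1$ and $N\ge N_0$ for a large absolute integer $N_0\ge100$. In this window $N^2/4\le A_k\le2N^2$, $N/2\le\alpha_k\le2N$ and $\|v_k\|\le4/N$. We set
$$\Lambda=\Lambda(N)=\max\{1,\;N^{3/2}\delta^{1/2}/100\},$$
so that
$$\Lambda\le N/100,\qquad N^2\delta\le100\Lambda,\qquad N^3\delta\le10^4\Lambda^2.\tag{3.2}$$
The standard analysis lets $E_k$ grow by order $N^3\delta$ over the window, that is, up to order $\Lambda^2$. We aim at roughly $\Lambda$.

Lemma 1 with $u=y_j$ shows that the objective can only rise slowly:
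$$N^2(\varphi_l-\varphi_j)\le C(l-j+\Lambda\ln N),\qquad N\le j\le l\le2N.\tag{3.3}$$

### 3.2 Virtual policies

The IGM averages its gradient steps with weights $B_k\le A_k$, and pays $B_k\delta$ per iteration instead of $A_k\delta$ [4]. We perform this averaging in the analysis only, with $B_k=A_k/\lambda_k$.

**Definition 3** Let $N\le a<b\le2N$. A *virtual policy* on $[a,b]$ is a sequence $\lambda_a,\dots,\lambda_b\in[1,\Lambda]$ with $\lambda_a=\lambda_b=1$ such that, for $a\le k<b$:

- $|\lambda_{k+1}-\lambda_k|\le1/10$;
- either $\lambda_k=\lambda_{k+1}=1$, in which case we call $k$ *plain*, or $L_k\ge25\lambda_k$.

**Lemma 2** For every virtual policy there are numbers $D_k\ge0$ and vectors $\varrho_k$ such that
$$E_b-E_a+\frac14\sum_{k=a}^{b-1}D_k\le\delta\sum_{k=a+1}^b\frac{A_k}{\lambda_k}+C\sum_{k=a}^{b-1}(\lambda_{k+1}-\lambda_k)^2+C\Lambda\tag{3.4}$$
and, for $a\le k<b$,
$$\|\varrho_k\|\le\frac CN\big(1+\Lambda\sqrt{D_k}\big),\qquad\|G_{k+1}-(\varrho_{k+1}-\varrho_k)\|\le\frac CN\sqrt{D_k}.\tag{3.5}$$

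*Proof.* We average the points $y_k$ forward in time and the points $z_k$ backward in time:
$$m_a=y_a,\quad m_k=m_{k-1}+\frac{y_k-m_{k-1}}{\lambda_k};\qquad\zeta_b=z_b,\quad\zeta_k=\zeta_{k+1}-\frac{e_k}{\lambda_k},\quad e_k=\zeta_{k+1}-z_k.$$
Then $m_b=y_b$ and $\zeta_a=z_a$. Put $B_k=A_k/\lambda_k$, $r_a=0$ and, for $k>a$,
$$u_k=m_{k-1}+\lambda_k\tau_{k-1}(\zeta_k-m_{k-1})\in Q,\qquad r_k=u_k-y_k.$$

**Step 1: summation.** We have $B_ku_k=(B_k-\alpha_k)m_{k-1}+\alpha_k\zeta_k$ and $B_k\ge\alpha_k$. Convexity of $f$ and (2.1) at $u_k$ give
$$A_kf(m_k)\le A_{k-1}f(m_{k-1})+\alpha_k\ell_k(\zeta_k)+B_k\delta+\frac{B_k}2\big(\|u_k-x_k\|^2-\|r_k\|^2\big).$$
Convexity of $\Psi_k$ gives $\Psi_k(\zeta_{k+1})-\Psi_k(\zeta_k)\ge(\Psi_k(\zeta_{k+1})-\Psi_k^*)/\lambda_k$. Hence, by (3.1),
$$\Psi_{k+1}(\zeta_{k+1})\ge\Psi_k(\zeta_k)+\alpha_{k+1}\ell_{k+1}(\zeta_{k+1})+\frac{L_k}{2\lambda_k}\|e_k\|^2.$$
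Summing both inequalities, we get
$$E_b-E_a\le\delta\sum_{k=a+1}^bB_k+\frac12\sum_{k=a}^{b-1}\beta_k,\tag{3.6}$$
where
$$\beta_k=B_{k+1}\|u_{k+1}-x_{k+1}\|^2-B_k\|r_k\|^2-\frac{L_k}{\lambda_k}\|e_k\|^2.$$

**Step 2: a recurrence.** Fix $k$ and abbreviate
$$\eta=\frac1{\lambda_k},\qquad\mu=\frac{k+1}k(\lambda_k-1),\qquad\gamma=\frac{1-\tau_k}{1-\tau_{k-1}}=1+\frac2{k(k+3)}.$$
By definition,
$$u_{k+1}-x_{k+1}=(1-\tau_k)(m_k-y_k)+(\lambda_{k+1}-1)\tau_k(\zeta_{k+1}-m_k)+\tau_ke_k.$$
For $k>a$ we also have
$$y_k-m_k=(\lambda_k-1)(m_k-m_{k-1}),\qquad(1-\tau_{k-1})(m_k-m_{k-1})=\tau_{k-1}(\zeta_k-m_k)-\eta r_k.$$
Using $\gamma\tau_{k-1}=\frac{k+1}k\tau_k$ and $\zeta_k=\zeta_{k+1}-\eta e_k$, we find
$$u_{k+1}-x_{k+1}=\gamma(1-\eta)r_k+w_k,\tag{3.7}$$
where
$$w_k=\tau_k\big[(1+\eta\mu)e_k+(\lambda_{k+1}-1-\mu)(\zeta_{k+1}-m_k)\big].$$
This also holds for $k=a$, since $\lambda_a=1$ and $m_a=y_a$. As $\eta\mu\le1$,
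$$\|w_k\|\le2\tau_k(\|e_k\|+\sigma_k),\qquad\sigma_k:=|\lambda_{k+1}-\lambda_k|+\lambda_k/N.$$

**Step 3: the bound on $\beta_k$.** Let $\chi_k=0$ if $k$ is plain and $\chi_k=1$ otherwise. Define
$$D_k=A_k\eta^2\|r_k\|^2+\chi_k\|e_k\|^2+\sigma_k^2.$$
If $k$ is plain, then $u_{k+1}-x_{k+1}=w_k=\tau_ke_k$. Since $A_{k+1}\tau_k^2\le1\le L_k$, we get $\beta_k\le-A_k\|r_k\|^2$.

If $k$ is not plain, we use $1/N\le\eta/100$ to obtain
$$\gamma^2\frac{B_{k+1}}{B_k}\le\frac{(1+1/N)(1+2/N)}{1-\eta/10}\le1+\frac\eta2.$$
Applying $\|r+w\|^2\le\|r\|^2/(1-\eta/2)+2\|w\|^2/\eta$ to (3.7) then gives
$$B_{k+1}\|u_{k+1}-x_{k+1}\|^2\le\Big(1-\frac\eta2\Big)B_k\|r_k\|^2+3A_k\|w_k\|^2.$$
Here $3A_k\|w_k\|^2\le24(\|e_k\|^2+\sigma_k^2)$, while $L_k/\lambda_k\ge25$.

In both cases $\beta_k\le-D_k/2+25\sigma_k^2$. Since $\sum_k(\lambda_k/N)^2\le\Lambda$, inequality (3.6) implies (3.4).

**Step 4: the vectors $\varrho_k$.** Put $\varrho_k=r_k-\tau_k\zeta_k$. The first bound in (3.5) follows from the definition of $D_k$. Since $G_{k+1}=r_{k+1}-(u_{k+1}-x_{k+1})$,
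$$G_{k+1}-(\varrho_{k+1}-\varrho_k)=\big(1-\gamma(1-\eta)\big)r_k-(w_k-\eta\tau_ke_k)+(\tau_{k+1}-\tau_k)\zeta_{k+1}.$$
The coefficient of $r_k$ lies in $[0,\eta]$. The middle term is zero if $k$ is plain, and has norm at most $C(\|e_k\|+\sigma_k)/N$ otherwise. The last term has norm at most $C/N^2\le C\sigma_k/N$. This proves the second bound. □

### 3.3 A rise of the objective forces dissipation

According to (3.4), changing $\lambda_k$ has a cost. We will pay it with the dissipation terms $D_k$, which must be large whenever the objective rises quickly.

**Lemma 3** There is an absolute constant $C_1$ with the following property. If $a\le s<t<b$ and $U:=N^2(\varphi_t-\varphi_s)\ge C_1\Lambda\ln^2N$, then $t-s\ge20\Lambda$ and, for every virtual policy on $[a,b]$,
$$\mathcal D:=\sum_{k=s}^tD_k\ge\frac{U^2}{C(t-s)\ln^2N}.$$

*Proof.* For large $C_1$, the first claim follows from (3.3). Choose an integer $l\in(t-\Lambda,t]$ with $D_l\le\mathcal D/\Lambda$. By (3.3), $N^2(\varphi_l-\varphi_s)\ge U/2$.

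Following Shamir and Zhang [12], consider $\xi_j=\frac1{l-j}\sum_{i=j+1}^l(\varphi_i-\varphi_j)$. Telescoping the averages of $\varphi_j,\dots,\varphi_l$ gives
$$\varphi_l-\varphi_s=\xi_s+\sum_{j=s+1}^{l-1}\frac{\xi_j}{l-j+1}.$$
Hence some $j\in[s,l)$ satisfies $N^2\xi_j\ge U/(4\ln N)$. By (3.3) again, $l-j\ge\Lambda$.

Let $\Gamma_i=\sum_{k\le i}G_k$. Then $x_i-y_j=\sum_{j<k\le i}v_k-(\Gamma_{i-1}-\Gamma_j)$. Summing (2.1) with $u=y_j$, we get
$$\begin{aligned}(l-j)(\xi_j-\delta)&\le\sum_{i=j+1}^l\Big(\langle G_i,x_i-y_j\rangle-\tfrac12\|G_i\|^2\Big)\\&=\sum_{i=j}^{l-1}\langle v_{i+1},\Gamma_l-\Gamma_i\rangle-\tfrac12\|\Gamma_l-\Gamma_j\|^2.\end{aligned}$$
By (3.5) and the Cauchy–Schwarz inequality,
$$\|\Gamma_l-\Gamma_i\|\le\frac CN\Big(1+\Lambda\sqrt{D_l}+\Lambda\sqrt{D_i}+\sqrt{(t-s)\mathcal D}\Big).$$
Both $\Lambda\sqrt{D_l}$ and the average of $\Lambda\sqrt{D_i}$ over $j\le i<l$ are at most $\sqrt{\Lambda\mathcal D}\le\sqrt{(t-s)\mathcal D}$. With (3.2), we conclude that
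$$\frac U{4\ln N}\le C\Lambda+C\sqrt{(t-s)\mathcal D}.$$
For large $C_1$, the term $C\Lambda$ is at most half of the left side. □

## 4 Slow iterations

We call iteration $k$ *slow* if $L_k<50\Lambda$. Only at slow iterations can the condition $L_k\ge25\lambda_k$ fail.

The next lemma is analogous to the virial identity in mechanics. While the objective stays well above $f(u)$, the sum $S_k$ keeps growing in the direction $y_k-u$. It therefore cannot be small at two distant times.

**Lemma 4** There is an absolute constant $C_2$ with the following property. Let $j<l$ be slow, let $\kappa\ge\Lambda$, and assume that
$$E_i-E_j\le\kappa,\qquad N^2(\varphi_j-\varphi_i)\le\kappa\qquad(j\le i\le l).$$
If $u\in Q$ satisfies $N^2(\varphi_j-f(u))\ge C_2\kappa$, then
$$\kappa(l-j)\le C(L_j+L_l)\big(\Lambda+N\|u-y_j\|+N\|u-y_l\|\big).$$

*Proof.* For $j\le i\le l$, we have $\Psi_i(y_i)\le\Psi_j(y_i)+(A_i-A_j)\varphi_i$. Together with (3.1), this gives
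$$0\le\Psi_i(y_i)-\Psi_i^*\le E_i-E_j+A_j(\varphi_j-\varphi_i)+2L_j.$$
Since $\Psi_i(y_i)-\Psi_i^*\ge\langle S_i,y_i-z_i\rangle-2$, it follows that
$$N^2|\varphi_i-\varphi_j|\le C\kappa,\qquad\langle S_i,y_i-z_i\rangle\le C\kappa.\tag{4.1}$$
For $w\in Q$, define
$$M_i=\max_{x\in Q}\Big\{\langle S_i,x-y_i\rangle-\frac{\alpha_i}2\|x-y_i\|^2\Big\}\ge0,\qquad V_i(w)=M_i+\langle S_i,y_i-w\rangle.$$

**Step 1: growth of $V_i$.** Fix $j\le i<l$. Let $\bar x$ attain $M_i$ and put $q=y_i-\bar x$. The optimality condition reads $\langle S_i+\alpha_iq,x-\bar x\rangle\le0$ for all $x\in Q$. At $x=y_i$ it gives $\alpha_i\|q\|^2\le-\langle S_i,q\rangle$, so $-\langle S_i,q\rangle\le2M_i$. At $x=z_i$ it gives
$$\alpha_i\langle q,z_i-\bar x\rangle\le\langle S_i,y_i-z_i\rangle-\langle S_i,q\rangle\le C\kappa+2M_i.$$
Moreover,
$$\|x_{i+1}-\bar x\|^2=(1-2\tau_i)\|q\|^2+2\tau_i\langle q,z_i-\bar x\rangle+\tau_i^2\|z_i-y_i\|^2,$$
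and $\alpha_{i+1}(1-2\tau_i)\le\alpha_i$. Therefore
$$\frac{\alpha_{i+1}}2\|x_{i+1}-\bar x\|^2\le\frac{\alpha_i}2\|q\|^2+\frac CN(\kappa+M_i).$$
We now use $\bar x$ as a trial point in $M_{i+1}$ and apply (2.1) at $\bar x$:
$$\begin{aligned}V_{i+1}(w)&\ge\langle S_i,\bar x-w\rangle+\alpha_{i+1}\big[\ell_{i+1}(\bar x)-\ell_{i+1}(w)-\tfrac12\|\bar x-y_{i+1}\|^2\big]\\&\ge\langle S_i,\bar x-w\rangle+\alpha_{i+1}\big[\varphi_{i+1}-f(w)-\delta-\tfrac12\|\bar x-x_{i+1}\|^2\big].\end{aligned}$$
We have $V_i(w)=\langle S_i,\bar x-w\rangle-\frac{\alpha_i}2\|q\|^2$, and $\alpha_{i+1}\delta\le C\kappa/N$ by (3.2). Thus
$$V_{i+1}(w)-V_i(w)\ge\alpha_{i+1}(\varphi_{i+1}-f(w))-\frac CN(\kappa+M_i).\tag{4.2}$$

**Step 2: a bound on $M_i$.** Sum (4.2) from $i$ to $l-1$ with $w=y_i$. Here $V_i(y_i)=M_i$ and $V_l(y_i)\le2\|S_l\|\le200\Lambda$. Using (4.1), we get
$$M_i\le C\kappa+\frac CN\sum_{t=i}^{l-1}M_t.$$
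We choose $N_0$ so that $C/N\le1/2$ in this inequality. Backward induction then gives $M_i\le2C\kappa(1+2C/N)^N$, so $M_i$ is at most an absolute multiple of $\kappa$.

**Step 3: conclusion.** Take $w=u$. For large $C_2$, the right side of (4.2) is at least $\kappa/N$. Hence $\kappa(l-j)\le N(V_l(u)-V_j(u))$. For $i\in\{j,l\}$, (3.1) and slowness give
$$|V_i(u)|\le\|S_i\|\,\|y_i-u\|+\frac{\|S_i\|^2}{2\alpha_i}\le CL_i\Big(\|y_i-u\|+\frac\Lambda N\Big).\qquad\square$$

## 5 Choice of the virtual policy and convergence rate

### 5.1 A policy adapted to the slow iterations

Fix an absolute integer $\Theta\ge2C_2+10$. Let $J\ge J_0+\sqrt{\ln N}$ be an integer, and put
$$P=\Theta^{2J},\qquad\kappa_n=\Lambda P^3\Theta^n\quad(0\le n\le J+1),\qquad\kappa_*=\kappa_{J+1}=\Lambda\Theta^{7J+1}.$$
The absolute integer $J_0$ is chosen last. The constants $C$ below do not depend on it, so $P$ may be assumed to exceed any of them. Since $\ln N\le J^2$, we may also assume that
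$$\ln N\le P,\qquad(2N)^{1/J}\le P,\qquad32\,\Theta^{J+1}J\,(2+\log_2N)\le P.\tag{5.1}$$

**Lemma 5** Let $N\le a<b\le2N$. Assume that every slow $j\in(a,b)$ satisfies $\kappa_*\le N^2\varphi_j\le32\kappa_*$. Then $E_b-E_a\le\kappa_0$.

*Proof.* The hypothesis passes to subintervals. By induction on $b-a$, we may therefore assume that $E_i-E_j\le\kappa_0$ whenever $a<j\le i<b$.

**Step 1: classes of slow iterations.** Let $j\in(a,b)$ be slow. Let $h$ be the largest multiple of $\kappa_0$ not exceeding $N^2\varphi_j$, so that $\kappa_*\le h\le32\kappa_*$. For $1\le n\le J+1$, let $s_n(j)$ be the last index $s\in[a,j)$ with
$$N^2\varphi_s\le h-\kappa_n,$$
and put $s_n(j)=0$ if there is none. The numbers $j-s_n(j)$ are nondecreasing in $n$ and lie in $[1,2N]$. By (5.1), we can choose $n\le J$ such that
$$j-s_{n+1}(j)\le P\,(j-s_n(j)).\tag{5.2}$$
Let $T$ be the power of two with $T\le j-s_n(j)<2T$.

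We call $(h,n,T)$ the *type* of $j$. By (5.1), there are at most $P$ types. A *class* consists of the slow indices with a given type and a given value $s=s_n(j)$. Its *center* $t$ is a member with the smallest $L_t$. Two properties will be needed.

- *Every class has $T\ge10\Lambda$.* If $s\ne0$, this follows from the first claim of Lemma 3, because $N^2(\varphi_t-\varphi_s)\ge\kappa_0\ge C_1\Lambda\ln^2N$. If $s=0$, then $T>N/2$.
- *For classes of one type, the intervals $[s,t]$ are disjoint.* Indeed, every $i\in(s,t]\cap[a,b]$ has $N^2\varphi_i>h-\kappa_n$, so it cannot be the left endpoint of another such interval. In particular, the widths $T$ of the classes of one type sum to at most $2N$.

**Step 2: growth of $L_j$ away from the center.** Let $j<l$ belong to one class. For $j\le i\le l$ we have $N^2\varphi_i>h-\kappa_n$, and hence $N^2(\varphi_j-\varphi_i)\le2\kappa_n$. It also follows that $s_{n+1}(j)=s_{n+1}(l)$. Call this index $s'$. By (5.2), applied to $l$, we have $l-s'\le2PT$.

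Take $u=y_{s'}$ if $s'\ne0$, and $u=x^*$ otherwise. In both cases
$$N^2(\varphi_j-f(u))\ge\kappa_{n+1}\ge2C_2\kappa_n.$$
We claim that $N\|u-y_i\|\le CPT$ for $i\in\{j,l\}$. If $s'=0$, this follows from $N\le l\le2PT$. Otherwise $\varphi_i\ge f(u)$ for $s'<i\le l$, and (2.1) gives
$$\|u-y_i\|^2\le(\|u-y_{i-1}\|+4/N)^2+2\delta.$$
By induction, $\|u-y_i\|\le4(i-s')/N+\sqrt{2\delta(i-s')}$. The claim follows because $N^2\delta\le100\Lambda\le10T$.

Lemma 4 with $\kappa=2\kappa_n$ now gives $\kappa_0(l-j)\le CPT(L_j+L_l)$. Pair an arbitrary member $j$ with the center $t$, and recall that $\kappa_0=\Lambda P^3$. We obtain
$$L_j\ge50\Lambda\,|j-t|/T.\tag{5.3}$$

**Step 3: the policy.** Let $\mathcal P$ list the pairs $(t,T)$ of all classes, together with $(a,10\Lambda)$ and $(b,10\Lambda)$. Define
$$\lambda_k=\max\Big\{1,\ \Lambda\min\Big\{1,\ \min_{(t,T)\in\mathcal P}\frac{|k-t|}T\Big\}\Big\}.$$
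The increments are at most $1/10$, we have $\lambda_b=1$, and the index $a$ is plain. If $k\in(a,b)$ is not plain, then $\Lambda|k-t|/T\ge0.9\lambda_k$ for every pair in $\mathcal P$. Hence $L_k\ge25\lambda_k$, by (5.3) if $k$ is slow and by $L_k\ge50\Lambda$ otherwise. So $\lambda$ is a virtual policy.

**Step 4: its cost.** The constant sequence $\Lambda$ would give $\sum1/\lambda_k\le N/\Lambda$. Each pair $(t,T)$ adds at most $C(T/\Lambda)\ln N$ to this sum, and the widths sum to at most $3PN$. By (3.2) and (5.1),
$$\delta\sum_k\frac{A_k}{\lambda_k}\le C\,\frac{N^3\delta}\Lambda\,P\ln N\le C\Lambda P^2.$$

The sequence $\lambda$ is the minimum of the functions $\Lambda|k-t|/T$, each clipped to $[1,\Lambda]$. Therefore
$$\sum_k(\lambda_{k+1}-\lambda_k)^2\le\sum_{(t,T)\in\mathcal P}\frac{4\Lambda^2}T.$$
The two end pairs and the at most $P$ classes with $s=0$ contribute at most $C\Lambda P$. For any other class, Lemma 3 with $U\ge\kappa_0$ gives
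$$\frac{\Lambda^2}T\le CP^{-4}\sum_{k=s}^tD_k.$$
Each $k$ lies in at most $P$ of these intervals. Thus (3.4) becomes
$$E_b-E_a+\frac14\sum_kD_k\le C\Lambda P^2+CP^{-3}\sum_kD_k.$$
For large $J_0$, this implies $E_b-E_a\le\Lambda P^3=\kappa_0$. □

### 5.2 Convergence rate

**Theorem 2** There is an absolute constant $C_0$ such that the following holds. Let $Q$ be $R$-strongly convex, and let the FGM be run from any $x_0\in Q$ with any $(\delta,L)$-oracle. Then, for all $k\ge1$,
$$f(y_k)-f^*\le\frac{2L\|x_0-x^*\|^2}{(k+1)(k+2)}+\omega\Big(\sqrt{\frac{LR^2\delta}k}+\delta\Big),$$
where
$$\omega=\exp\Big(C_0\sqrt{\ln\big(2+\min\{k,\,LR^2/\delta\}\big)}\Big).$$

*Proof.* We use the normalization of Section 3.1. If $k^3\delta\le1$, then $k\delta\le\sqrt{\delta/k}$ and (1.3) suffices. If $k\delta>1$, Theorem 1 with $D=2$ and $T=\lceil1/(2\delta)\rceil$ gives $\varphi_k\le C\delta\ln(2+1/\delta)$, which also suffices.

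Assume now that $k\delta\le1<k^3\delta$. Put $H_i=E_i+\Psi_i(x^*)$. By (3.1) and (1.2),
$$A_i\varphi_i\le H_i\le A_i\varphi_i+2L_i,\qquad H_i\le2+(i+3)^3\delta.\tag{5.4}$$
If $k<N_0$, then $H_k\le C$ and we are done. Otherwise, fix $J=J_0+\lceil\sqrt{\ln k}\,\rceil$. For $N=N_0,2N_0,4N_0,\dots$ not exceeding $k$, we prove by induction that
$$H_i\le8\kappa_*(N)\quad\text{for }N\le i\le2N,\qquad\text{where }\kappa_*(N)=\Lambda(N)\Theta^{7J+1}.\tag{5.5}$$

First, $H_N\le4\kappa_*(N)$. Indeed, if $N=N_0$ or $\Lambda(N)\le3$, then (5.4) gives $H_N\le C$. Otherwise $\Lambda(N/2)\le\Lambda(N)/2$, and we use (5.5) for the previous window.

Suppose that (5.5) fails, and let $b$ be the first index at which it does. Let $a\in[N,b)$ be the last index with $H_a\le4\kappa_*$. By (5.4), every slow $j\in(a,b)$ satisfies
$$2\kappa_*\le4\kappa_*-100\Lambda\le A_j\varphi_j\le8\kappa_*.$$
Hence $\kappa_*\le N^2\varphi_j\le32\kappa_*$, and Lemma 5 applies. Since $\ell_i(x^*)\le0$, the sequence $\Psi_i(x^*)$ is nonincreasing. Therefore
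$$H_b\le H_a+E_b-E_a\le5\kappa_*,$$
a contradiction. This proves (5.5).

For the window containing $k$, we have $\Lambda(N)\le k^{3/2}\delta^{1/2}$. Consequently $\varphi_k\le H_k/A_k\le32\,\Theta^{7J+1}\sqrt{\delta/k}$. □

## 6 Optimality and comparison with existing methods

### 6.1 Lower complexity bound

Let $Q$ be the ball of radius $R$ centered at the origin, in sufficiently high dimension. After $k$ oracle calls, every deterministic method has worst-case error of order at least
$$\frac{LR^2}{k^2}+\sqrt{\frac{LR^2\delta}k}+\delta.$$

- The first term is the classical lower bound for smooth functions [7].
- The second follows from the lower bound of order $MR/\sqrt k$ for $M$-Lipschitz convex functions [7]. As observed in [3], their exact values and subgradients form a $(2M^2/L,L)$-oracle.
- For the third, the constant answer $\ell=-\delta/2$ is valid for both functions $\pm\delta x^{(1)}/(2R)$. Any output has error at least $\delta/2$ on one of them.

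Theorem 2 is thus optimal among all such methods, up to the factor $\omega$.

### 6.2 Comparison with the intermediate gradient method

For every $p\in[1,2]$ we have $2\sqrt{LR^2\delta/k}\le LR^2/k^p+k^{p-1}\delta$. Up to $\omega$, a single run of the FGM therefore attains the rates of all power policies. This agrees with the trade-off theorem of [3], since none of these rates is improved.

Let $\bar\omega$ be the value of $\omega$ for $k\ge LR^2/\delta$. By Theorem 2, if $\epsilon\ge3\bar\omega\delta$, then $y_k$ is an $\epsilon$-solution for every
$$k\ge5\sqrt{LR^2/\epsilon}+9\bar\omega^2LR^2\delta/\epsilon^2.$$
Up to $\bar\omega^2$, this is the complexity of the optimal switching policy. The table shows the guarantees on the unit ball for $L=1$, $\epsilon=\delta^{3/4}$ and $\delta\to0$.

| Method | Parameters used | Iterations |
|---|---|---|
| Gradient method [3] | $L$ | $O(\delta^{-3/4})$ |
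| IGM with switching [4] | $L$, $\epsilon/\delta$ | $O(\delta^{-1/2})$ |
| FGM, by (1.3) | $L$ | no guarantee |
| FGM, by Theorem 2 | $L$ | $\delta^{-1/2-o(1)}$ |

### 6.3 Two situations where the errors persist

Our first example shows that the constraint cannot be dropped. The second concerns the prox-type variant of the FGM, namely Algorithm 2 of [4] with $B_k=A_k$. This variant also satisfies (1.3), but it replaces the gradient step by
$$y_{k+1}=\tau_k\hat x_{k+1}+(1-\tau_k)y_k,$$
where $\hat x_{k+1}$ is the projection of $z_k-\alpha_{k+1}g_{k+1}/L$ onto $Q$.

**Theorem 3** Let $\delta,L>0$.

1. For every $k$ there is an unconstrained problem with a $(\delta,L)$-oracle on which the FGM, started at a minimizer, has $f(y_k)-f^*\ge(k+1)\delta/8$.
2. On the disc of radius $R$ there is a problem with a $(\delta,L)$-oracle on which the prox-type variant has
$$\liminf_{k\to\infty}\big(f(y_k)-f^*\big)\ge\frac{\sqrt2-1}2\,R\sqrt{L\delta}.$$

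*Proof.* Put $M=\sqrt{L\delta}$. Both objectives below are maxima of linear functions whose gradients are at distance $\sqrt2M$ from each other. Since $\sqrt2Mr\le Lr^2/2+\delta$ for all $r$, returning the active piece of smallest index defines a $(\delta,L)$-oracle.

1. On $\mathbb R^{k+2}$, with coordinates numbered from $0$, take $x_0=0$ and
$$f(x)=M\Big(\max_jx^{(j)}-\frac1{k+2}\sum_jx^{(j)}\Big).$$
The point $x_i$ is a combination of $g_0,\dots,g_{i-1}$ with negative coefficients. By induction, query $i$ therefore returns piece $i$. Let $-h_i/L$ be the sum of the coefficients of $y_i$. Then $h_0=1$ and
$$A_ih_i=A_{i-1}h_{i-1}+\alpha_iA_{i-1}+A_i\ge A_{i-1}h_{i-1}+\tfrac12(A_i^2-A_{i-1}^2).$$
Thus $h_k\ge A_k/2$, and $f(y_k)=\delta h_k/(k+2)\ge(k+1)\delta/8$.

2. On the disc centered at the origin, take $f(x)=M\max\{x^{(1)},x^{(2)}\}$. This is Nesterov's counterexample for the conditional gradient method [10]. As $\alpha_k\to\infty$, we have $\hat x_k+Rg_k/M\to0$. The sum of the coordinates of $\hat x_k$ therefore tends to $-R$, and so does that of the weighted average $y_k$. Hence $\liminf f(y_k)\ge-MR/2$, whereas $f^*=-MR/\sqrt2$. □

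On a disc, the two variants thus behave very differently despite sharing the bound (1.3). The gradient-step variant ends at accuracy $\delta$ up to a logarithm, while the prox-type variant can remain at order $\sqrt\delta$.

**Remark 1** Theorem 2 determines the exponents, but its constant $C_0$ is large. The IGM has small explicit constants, and its guarantee holds for any norm and any closed convex set. We do not know whether $\omega$ can be replaced by a power of a logarithm, or whether Theorem 2 extends to bounded sets without curvature, for which we prove only Theorem 1.
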